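\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\osc}{osc}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dd}{\mathrm{d}}

\title{A Short Proof of the Convergence Rate Bounds\\ for the SOMA Sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian analysis of a differentially private release often proceeds by imputing the confidential records. The Single-Offer-Multiple-Attempts (SOMA) sampler of Xiong and Ju is designed for this task. Their main theorem bounds the convergence rates of SOMA and of two Metropolis-within-Gibbs samplers when there are two records, and its proof is a detailed analysis of coupled chains. We give a short proof with no coupling and no case analysis. It rests on two properties of the samplers: detailed balance, and the fact that an offer replaces each record with probability at least $e^{-\epsilon}/2$. One argument covers both SOMA and the random scan and gives the rate $1-1/\{e^\epsilon(e^\epsilon+1)\}$, which improves on both original bounds for every privacy budget $\epsilon>0$. We also reprove the accompanying acceptance inequalities in a few lines.
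\end{abstract}

\tableofcontents

\section{INTRODUCTION}\label{sec:intro}

An analyst who sees only a noisy summary of a confidential dataset can still carry out Bayesian inference by treating the records as missing data. The cost of doing so depends on how quickly the Markov chain that imputes them reaches equilibrium.

\citet{ju2022} impute one record at a time by independent-Metropolis-within-Gibbs (IMwG). They observe that $\epsilon$-differential privacy keeps every acceptance probability at or above $e^{-\epsilon}$. \citet{xiong2025} introduce the SOMA sampler, in which all records compete for a single proposed value. Their main result is Theorem~13 of that paper (Theorem~12 in its first arXiv version). For $n=2$ records, it bounds the total variation convergence rates of SOMA, of random-scan IMwG (Ran-IMwG), and of systematic-scan IMwG (Sys-IMwG).

The original proof is the only one we know of. It couples the index selections of two chains maximally and bounds the probabilities that the distance between the chains goes down or up, the latter through six cases. It then computes the spectrum of a dominating $3\times3$ matrix for each of the three samplers.

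This note makes three contributions.
\begin{itemize}
\item First, we prove the convergence theorem without coupling. The form of SOMA's selection and acceptance rules is used only in a short preliminary lemma, after which SOMA and Ran-IMwG are treated together.
\item Second, the same argument improves the result. The two square-root expressions of the original theorem for these samplers are replaced by one smaller rational expression.
\item Finally, we show in a few lines that SOMA accepts at least as often as Ran-IMwG for every $n$. The original proof of this fact uses three cases for $n=2$ and three more for general $n$.
\end{itemize}

Section~\ref{sec:problem} sets up the samplers and credits the earlier ideas that we use. Section~\ref{sec:common} isolates the two properties that the proof needs, and Section~\ref{sec:theory} states the results. Complete proofs are in the appendix. They use no result of \citet{xiong2025}.

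\section{PROBLEM FORMULATION AND CHALLENGES}\label{sec:problem}

\subsection{Differential Privacy and the Imputation Target}

Let $q$ be the law of one record on a measurable space $\mathbb X$. Let $w(x)=\eta(s_{\mathrm{dp}}\mid s(x))>0$ be the likelihood of the released statistic when the dataset is $x\in\mathbb X^n$. The imputation target is
\[
\pi(\dd x)\propto w(x)\,q^{\otimes n}(\dd x).
\]
Throughout, $M=e^\epsilon>1$, and we work under the hypotheses of \citet{xiong2025}. The function $w$ is permutation invariant, and the mechanism is $\epsilon$-differentially private ($\epsilon$-DP), which for its density means
\begin{equation}\label{eq:dp}
w(x)\le M\,w(x')\qquad\text{whenever $x$ and $x'$ differ in one record.}
\end{equation}

Write $[x_{-i},y]$ for $x$ with its $i$th entry replaced by $y$, and set
\[
w_0=w(x),\qquad w_i=w([x_{-i},y])\quad(1\le i\le n),\qquad W=w_1+\dots+w_n .
\]
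Each of $w_0,\dots,w_n$ is the value of $w$ on the list $x_1,\dots,x_n,y$ with one entry deleted. By \eqref{eq:dp} and permutation invariance,
\begin{equation}\label{eq:ratio}
w_j\le M w_i\qquad\text{for all }0\le i,j\le n.
\end{equation}

\subsection{Gibbs, Metropolis-within-Gibbs, and SOMA}

Kernels act on bounded measurable functions, and $K\le L$ means that $Ku\le Lu$ pointwise whenever $u\ge0$. We write $I$ for the identity, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\pi)$. Define
\[
Q_if(x)=\int f([x_{-i},y])\,q(\dd y),\qquad E_if=\frac{Q_i(wf)}{Q_iw}.
\]
The kernel $Q_i$ redraws record $i$ from $q$. The Gibbs update $E_i$ redraws it from the full conditional $\pi(\cdot\mid x_{-i})$, so it is an orthogonal projection in $L^2(\pi)$. By \eqref{eq:dp},
\begin{equation}\label{eq:EQ}
M^{-1}Q_i\le E_i\le MQ_i .
\end{equation}

Each of the three samplers starts an iteration by drawing an offer $y\sim q$. IMwG puts $y$ in position $i$ with probability $\min(1,w_i/w_0)$. The index $i$ is uniform in Ran-IMwG and cycles through $1,\dots,n$ in Sys-IMwG. SOMA picks $i$ with probability $w_i/W$ and accepts with probability $\min\{1,W/(W+w_0-w_i)\}$. Given $x$ and $y$, the probability $p_i=p_i(y,x)$ that $y$ replaces $x_i$ is therefore
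\begin{equation}\label{eq:p}
p_i^{\mathrm{SOMA}}=\frac{w_i}{(W-w_i)+\max(w_0,w_i)},\qquad
p_i^{\mathrm{RAN}}=\frac{w_i}{n\max(w_0,w_i)} .
\end{equation}

\subsection{Comparison with the Gibbs Sampler}\label{sec:credit}

SOMA is awkward to couple because its choice of index depends on the state. We instead compare it with the exact Gibbs sampler. The tools for doing so are known, although we prove what we need of each.

\citet[Theorem 2]{qin2025} compare the Dirichlet forms of hybrid and exact random-scan Gibbs samplers one conditional at a time; see also \citet{andrieu2018}. Step~1 of our proof is their argument, applied to a chain with state-dependent selection probabilities. \citet[Section 4]{qin2022} determine the $L^2$ rate of the two-component random-scan Gibbs sampler by restricting it to sums of one-variable functions. Step~2 uses this reduction, and its conclusion is an instance of the spectral gap bound under Dobrushin's condition \citep{wu2006}. The splitting in Step~3 is the one in \citet[Lemma 2.2]{qin2022}.

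Lemma~\ref{lem:power} is the standard way to deduce a norm bound from geometric decay for a reversible chain; compare \citet{roberts1997}. Lemma~\ref{lem:hopf} is a case of the oscillation inequality of \citet{hopf1963}; see also \citet[Theorem 5.1]{cohen2023}. The minorization of a full systematic sweep is standard \citep{johnson2013}, and it is implicit in the original treatment of Sys-IMwG.

\section{TWO PROPERTIES SHARED BY THE SAMPLERS}\label{sec:common}

Let $P$ be the kernel of SOMA or of Ran-IMwG. Let $K_i$ be the Markov kernel that makes the moves of $P$ in position $i$ and otherwise stays put:
\[
K_if(x)=f(x)+\int p_i(y,x)\,\{f([x_{-i},y])-f(x)\}\,q(\dd y).
\]
Whether or not the selection probabilities depend on the state, we have
\begin{equation}\label{eq:sum}
I-P=\sum_{i=1}^n (I-K_i).
\end{equation}

\begin{lemma}[Minorization and reversibility]\label{lem:basic}
Both samplers have the following properties.
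\begin{itemize}
\item For all $x$, $y$ and $i$, we have $p_i\ge 1/(nM)$. Consequently,
\begin{equation}\label{eq:K}
\frac1{nM}\,Q_i\le K_i\le\Big(1-\frac1{nM}\Big)I+Q_i .
\end{equation}
\item For every fixed $x_{-i}$, the kernel $K_i$ is reversible with respect to $\pi(\cdot\mid x_{-i})$. Consequently, $K_i$ and $P$ are self-adjoint on $L^2(\pi)$, and $E_iK_i=K_iE_i=E_i$ pointwise.
\end{itemize}
\end{lemma}

Both statements can be read off \eqref{eq:p}; see Section~\ref{app:basic}.

\section{CONVERGENCE OF SOMA}\label{sec:theory}

We write $\|\mu-\nu\|_{\TV}=\sup_B|\mu(B)-\nu(B)|$. As in \citet{xiong2025}, one iteration uses one offer, for all three samplers.

\begin{definition}[Convergence rate]
Let $P^t(\cdot\mid x)$ be the law of a sampler after $t$ iterations started at $x$. The sampler has convergence rate at most $r$ if there is a finite function $C$ such that
\begin{equation}\label{eq:rate}
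\|P^t(\cdot\mid x)-\pi\|_{\TV}\le C(x)\,r^t
\end{equation}
for all $t$ and $\pi$-almost all $x$.
\end{definition}

Section~\ref{sec:acc} treats acceptance probabilities, and Section~\ref{sec:conv} treats convergence rates. The two are logically independent.

\subsection{Acceptance Rate}\label{sec:acc}

For SOMA and Ran-IMwG, the probability of accepting the offer at state $x$ is $A(x)=\int\sum_i p_i\,q(\dd y)$. For Sys-IMwG at position $i$, it is $A_i^{\mathrm{SYS}}(x)=\int\min(1,w_i/w_0)\,q(\dd y)$. The next statement combines Theorems 10 and 12 of \citet{xiong2025}.

\begin{theorem}[Acceptance probabilities]\label{thm:acc}
For every $n$ and every $x\in\mathbb X^n$,
\[
A^{\mathrm{SOMA}}(x)\ge A^{\mathrm{RAN}}(x),
\]
and this inequality does not require \eqref{eq:dp}. Under $\epsilon$-DP, we also have
\[
A^{\mathrm{SOMA}}(x)\ge\frac{n}{n+M-1},\qquad
A^{\mathrm{RAN}}(x)\ge\frac1M,\qquad A_i^{\mathrm{SYS}}(x)\ge\frac1M .
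\]
\end{theorem}

The proof is in Section~\ref{app:acc}.

\subsection{Upper Bound of the Convergence Rate}\label{sec:conv}

\begin{theorem}[Convergence rates for two records]\label{thm:main}
Let $n=2$. Under $\epsilon$-DP, with $M=e^\epsilon$,
\[
r_{\mathrm{SOMA}},\ r_{\mathrm{RAN}}\ \le\ r:=1-\frac1{M(M+1)},
\qquad
r_{\mathrm{SYS}}\le\sqrt{1-M^{-2}} .
\]
In each case \eqref{eq:rate} holds for every $x\in\mathbb X^2$, with a constant $C$ that depends only on $\epsilon$.
\end{theorem}

The two factors in $1-r$ have separate sources. The exact random-scan Gibbs sampler has spectral gap at least $1/(M+1)$, and by Lemma~\ref{lem:basic} each of the two samplers retains at least the fraction $1/M$ of that gap. A short recursion turns the resulting $L^2$ bound into a bound from every starting point. Section~\ref{app:main} gives the details.

The main theorem of \citet{xiong2025} follows by comparing the constants.

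\begin{corollary}[The bounds of Xiong and Ju]\label{cor:xj}
Let $n=2$. Under $\epsilon$-DP, with $M=e^\epsilon$,
\begin{align*}
r_{\mathrm{SOMA}}&\le\frac{M^2+3M-2+\sqrt{M^4+2M^3+9M^2-8M}}{2(1+M)^2},\\
r_{\mathrm{RAN}}&\le\frac{3M-2+\sqrt{M^2+4M-4}}{4M},\\
r_{\mathrm{SYS}}&\le\frac{\sqrt{(M+1)(M-1)}}{M}.
\end{align*}
The first two right-hand sides are strictly larger than $r$ for every $\epsilon>0$.
\end{corollary}

\begin{remark}
As $\epsilon\to\infty$, the original bound for SOMA is $1-(4+o(1))e^{-3\epsilon}$, whereas $r=1-(1+o(1))e^{-2\epsilon}$. Theorem~\ref{thm:main} gives the same upper bound for SOMA and Ran-IMwG, so it does not say which of them is faster for a given target.
\end{remark}

\begin{remark}
The distance that \citet{xiong2025} use in their coupling identifies datasets that differ by a permutation. Theorem~\ref{thm:main} is proved for ordered pairs. It implies the same bounds for unordered pairs, because forgetting the order cannot increase total variation distance.
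\end{remark}

\appendix

\section{PROOFS AND TECHNICAL RESULTS}

\subsection{Proofs of Section~\ref{sec:common}}\label{app:basic}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Each denominator in \eqref{eq:p} is a sum of $n$ weights, and each weight is at most $Mw_i$ by \eqref{eq:ratio}. Hence $1/(nM)\le p_i\le1$, which gives \eqref{eq:K}.

Exchanging $x_i$ with $y$ swaps $w_0$ and $w_i$. By permutation invariance, it leaves the other weights unchanged. So by \eqref{eq:p} it leaves $w_0p_i$ unchanged, which is detailed balance for $K_i$ with respect to $\pi(\cdot\mid x_{-i})$. Self-adjointness and $E_iK_i=E_i$ follow. Finally, $K_iE_i=E_i$ because $E_if$ does not depend on $x_i$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:acc}}\label{app:acc}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
It suffices to prove each inequality for a fixed offer $y$. Scale the weights so that $w_0=1$, and put $m_i=\min(1,w_i)$ and $S=\sum_{i=1}^n m_i$. Then $S\le\min(n,W)$ and $S-m_i\le n-1$. The denominator of $p_i^{\mathrm{SOMA}}$ is $W+1-m_i\le n+(W-S)$, so
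\[
\sum_{i=1}^n p_i^{\mathrm{SOMA}}\ \ge\ \frac{S+(W-S)}{n+(W-S)}\ \ge\ \frac Sn\ =\ \sum_{i=1}^n p_i^{\mathrm{RAN}} .
\]
Under $\epsilon$-DP we have $m_i\ge1/M$, which proves the two bounds for IMwG. It also gives $W\ge n/M$, and hence
\[
\sum_{i=1}^n p_i^{\mathrm{SOMA}}\ge\frac{W}{W+1-1/M}\ge\frac n{n+M-1}. \qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:conv}}\label{app:main}

Now let $n=2$, and write $\osc f=\sup f-\inf f$. We recall Doeblin's bound. Suppose that a Markov kernel $K$ preserves $\mu$ and satisfies $K(\cdot\mid x)\ge\delta\nu$ for all $x$, where $\mu$ and $\nu$ are probability measures. Subtracting the common part $\delta\nu$ shows that $\osc Kf\le(1-\delta)\osc f$, so
\begin{equation}\label{eq:doeblin}
\sup|K^tf-\mu f|\le(1-\delta)^t\osc f .
\end{equation}
We need two more elementary facts.

\begin{lemma}\label{lem:power}
If $K$ is bounded and self-adjoint, and $\|K^tf\|=O(\lambda^t)$ for some $\lambda>0$, then $\|Kf\|\le\lambda\|f\|$.
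\end{lemma}

\begin{proof}
We may assume $Kf\ne0$. Since $\|K^tf\|^2=\langle K^{t-1}f,K^{t+1}f\rangle\le\|K^{t-1}f\|\,\|K^{t+1}f\|$, the ratios $\|K^{t+1}f\|/\|K^tf\|$ are well defined and nondecreasing. The first of them therefore cannot exceed $\lambda$.
\end{proof}

\begin{lemma}\label{lem:hopf}
If $g$ is bounded and depends only on $x_i$, then $\osc E_ig\le\frac{M-1}{M+1}\osc g$.
\end{lemma}

\begin{proof}
It suffices to bound by $(M-1)/(M+1)$ the total variation distance between the conditional laws of $x_i$ given two values of the other record. Let $\alpha\ge\beta$ be the probabilities that these laws give to a set, and put $d=\alpha-\beta$. Apply \eqref{eq:dp} on the set and on its complement. The normalizing constants cancel, leaving $\alpha(1-\beta)\le M^2\beta(1-\alpha)$. Since $\beta+(1-\alpha)=1-d$, it follows that
\[
4d\le4(M^2-1)\,\beta(1-\alpha)\le(M^2-1)(1-d)^2 .
\]
Adding $(1-d)^2$ and taking square roots gives $1+d\le M(1-d)$, as required.
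\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Convergence rate of Sys-IMwG.}
The Metropolis update of record $i$ preserves $\pi$ and dominates $Q_i/M$. A sweep of two updates therefore dominates $M^{-2}q^{\otimes2}$. A further update cannot increase the distance to $\pi$, so by \eqref{eq:doeblin} the distance after $t$ updates is at most $(1-M^{-2})^{\lfloor t/2\rfloor}$.

\medskip
\noindent\textbf{Convergence rates of SOMA and Ran-IMwG.}
Put $s=1-1/(2M)$, and note that $s<r$ because $M>1$. Let $G=(E_1+E_2)/2$ be the random-scan Gibbs kernel, and let $f$ be bounded with $\pi f=0$.

\medskip
\noindent\emph{Step 1: comparison with $G$.}
Let $h=f-E_if$. For fixed $x_{-i}$, the kernel $K_i$ dominates $q/(2M)$, and $h$ has mean zero under its invariant law. Thus $\sup|K_i^th|\le s^t\osc h$ by \eqref{eq:doeblin}, and $\|K_ih\|\le s\|h\|$ by Lemma~\ref{lem:power}. The self-adjoint operator $I-K_i$ annihilates $E_if$, so
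\[
\langle f,(I-K_i)f\rangle=\langle h,(I-K_i)h\rangle\ge\frac{\|h\|^2}{2M}=\frac{\langle f,(I-E_i)f\rangle}{2M}.
\]
Summing over $i$ and using \eqref{eq:sum} gives $\langle f,(I-P)f\rangle\ge M^{-1}\langle f,(I-G)f\rangle$.

\medskip
\noindent\emph{Step 2: the gap of $G$.}
The function $Gf$ has the form $g_1+g_2$, where $g_i$ is bounded and depends only on $x_i$. This form is preserved by $G$:
\[
G(g_1+g_2)=\tfrac12(g_1+E_2g_2)+\tfrac12(g_2+E_1g_1).
\]
By Lemma~\ref{lem:hopf}, each such step multiplies $\osc g_1+\osc g_2$ by at most $\frac12\big(1+\frac{M-1}{M+1}\big)=\frac M{M+1}$. As $G^tf$ has mean zero, $\|G^tf\|=O\big((\frac M{M+1})^t\big)$. Lemma~\ref{lem:power} gives $\|Gf\|\le\frac M{M+1}\|f\|$, and Step 1 then yields
\[
\langle f,Pf\rangle\le\Big(1-\frac1M\cdot\frac1{M+1}\Big)\|f\|^2=r\|f\|^2 .
\]

\medskip
\noindent\emph{Step 3: the norm of $P$.}
Since $p_i\ge1/(2M)$, \eqref{eq:EQ} gives $P\ge(Q_1+Q_2)/(2M)\ge M^{-2}G$. So $P=M^{-2}G+(1-M^{-2})R$, where $R$ is a Markov kernel that preserves $\pi$ and hence has norm at most one. Also $\langle f,Gf\rangle\ge0$, because $G$ is an average of projections. Therefore
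\[
\langle f,Pf\rangle\ge-(1-M^{-2})\|f\|^2\ge-r\|f\|^2 .
\]
Bounded functions are dense and $P$ is self-adjoint, so $P$ has norm at most $r$ on the mean-zero functions in $L^2(\pi)$.

\medskip
\noindent\emph{Step 4: every starting point.}
Fix a measurable set $B$, take $f=\mathbf 1_B-\pi(B)$, and let
\[
u_t(x)=|P^tf(x)|=|P^t(B\mid x)-\pi(B)| .
\]
Then $u_0\le1$, $u_{t+1}\le Pu_t$, and $\pi u_t\le\|P^tf\|\le r^t$. Any two values of $w$ are within a factor $M^2$, so $Q_1Q_2u_t=\int u_t\,\dd q^{\otimes2}\le M^2r^t$. From $P=K_1+K_2-I$ and $E_1K_1=E_1$ we get $E_1P=E_1K_2$. Hence \eqref{eq:K} and \eqref{eq:EQ} give, at every point,
\begin{align*}
E_1u_{t+1}&\le E_1K_2u_t\le s\,E_1u_t+M\,Q_1Q_2u_t\le s\,E_1u_t+M^3r^t,\\
u_{t+1}&\le(2s-1)u_t+Q_1u_t+Q_2u_t\le s\,u_t+M(E_1u_t+E_2u_t).
\end{align*}
Because $s<r$, iterating the first line gives $E_1u_t=O(r^t)$, and likewise $E_2u_t=O(r^t)$. Iterating the second line then gives $u_t=O(r^t)$. The implied constants depend only on $M$, so taking the supremum over $B$ proves the theorem.
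\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:xj}]
The bound for Sys-IMwG is the one in Theorem~\ref{thm:main}. The first right-hand side becomes $r$ if its square root is replaced by $M^2+M+2-2/M$. The second becomes $r$ if its square root is replaced by $M+2-4/(M+1)$. Both replacements strictly decrease the expression, because
\begin{align*}
M^4+2M^3+9M^2-8M-\Big(M^2+M+2-\frac2M\Big)^2&=\frac{4(M-1)^3(M+1)}{M^2}>0,\\
M^2+4M-4-\Big(M+2-\frac4{M+1}\Big)^2&=\frac{8(M-1)}{(M+1)^2}>0. \qedhere
\end{align*}
\end{proof}

\end{document}
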